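# How Much Diversity Survives in MIMO Channels with Phase-Quantized Output?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the optimal outage exponent, as a function of the multiplexing gain, of an i.i.d. Rayleigh channel with $m$ transmit antennas and $n$ receive antennas that each report only a $b$-bit phase. The channel is known only at the receiver, and $2b/\log\mathrm{SNR}$ has a positive or infinite limit. The result holds for $m=2$, $n\ge3$, and for $m\ge3$, $n\ge(m-1)(m+5)$. When $2^b\ge\sqrt{\mathrm{SNR}}$, the tradeoff is an explicit polygon. At high rates it is the Zheng–Tse curve shifted by half a degree of freedom, while at lower rates it has corners at *quarter-integer* multiplexing gains. When $2^b$ grows as a smaller power of the SNR, the exponent jumps as the rate crosses $b$, and we determine it on both sides of the jump. For all $m\ge2$ and $n\ge2m-1$, the formula is an upper bound that is attained on its first two segments.

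## I. Introduction

A receiver that records only the angular sector of each sample needs no gain control and can be built from comparators [1]. These savings matter most in large receive arrays, whose purpose is to provide diversity and multiplexing. For unquantized outputs, the tradeoff between the two was found by Zheng and Tse [2].

Bernardo, Zhu and Evans studied optimal signaling for single-antenna channels with phase quantization [3], [4]. In [3] they also observed numerically that the outage exponent of a fixed phase shift keying (PSK) constellation drops abruptly at a certain rate. Diversity orders of uncoded PSK are known for one receive antenna [5] and for maximum ratio combining [6]. These works fix the number of bits and use one transmit antenna.

With several transmit antennas, Psaltopoulos *et al.* considered achievable rates of amplitude-only and phase-only receivers [7], and diversity and multiplexing of amplitude detectors [8]. Yang and Shamai found the maximal multiplexing gain $\frac12\min(2m-1,n)$ in the complementary setting where phase noise corrupts the received phases [9]. Draisma *et al.* computed the generic rank of the map $x\mapsto(\log|h_ix|)_i$ for arbitrary nonzero rows $h_i$ [10]. The noiseless phase map has the same rank. To our knowledge, the diversity–multiplexing tradeoff of a phase-quantized array has not been determined.

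We find this tradeoff for the antenna numbers and resolutions given in the abstract (Theorem 1). Ranks alone do not give the answer. Because the phase map is nonlinear, the likeliest cause of outage can be a channel that is degenerate at the two scales $\mathrm{SNR}^{-1/4}$ and $\mathrm{SNR}^{-1/2}$ at once. Our proof combines the exponent calculus of [2] with a quantitative form of the differentiation argument in [10, Prop. 2.2.3]. Proofs of the lemmas and propositions are in the Supplement.

## II. System Model

Throughout, $m\ge2$ and $n\ge2m-1$. We write $\mu=m-1$ and $k=n-1$. At SNR $\rho$ the channel is
$$Z=HX+\delta N,\qquad Y_i=\mathcal Q_\phi(Z_i),\qquad \delta=\rho^{-1/2}.$$
Here $H\in\mathbb C^{n\times m}$ and $N\in\mathbb C^n$ have independent $\mathcal{CN}(0,1)$ entries, and $h_i$ is the $i$th row of $H$. The quantizer $\mathcal Q_\phi$ reports which of $2^b$ equal sectors contains its argument. Logarithms are in base 2. We assume that $2b/\log\rho$ has a limit in $(0,\infty]$ and put
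$$\beta=\min\Big\{1,\ \lim_{\rho\to\infty}\frac{2b}{\log\rho}\Big\}.$$

The input law $F_X$ satisfies $\mathbb E|X|^2\le1$. It may depend on $\rho$, $b$ and the rate, but not on $H$. Let $I_H$ be $I(X;Y)$ for a given $H$, and define
$$P_{\rm out}(\rho,R)=\inf_{F_X}\mathbb P\{I_H<R\},\qquad \mathrm{DVO}(r)=\lim_{\rho\to\infty}-\frac{\log P_{\rm out}(\rho,r\log\rho)}{\log\rho}.$$

Let $d(r)$ be the lower convex envelope of $(0,mn)$ and the points
$$\Big(\frac12+\frac q4,\ \ \mu k-\frac{q(k+2\mu-q)}4\Big),\qquad q=0,\dots,\mu,\tag{1}$$
$$\Big(\frac12+\nu,\ \ (\mu-\nu)(k-\nu)\Big),\qquad \nu=0,\dots,\mu,\tag{2}$$
extended by zero for $r\ge m-\frac12$. The chord from $(0,mn)$ to $(\frac12,\mu k)$ is steeper than every chord from $(\frac12,\mu k)$ to a later point. Hence only (1) and (2) matter for $r\ge\frac12$. We set $c(u)=2d\big(\frac{1+u}2\big)$ for $0\le u\le2\mu$, and
$$(n_0,\kappa)=\begin{cases}(3,\ 2/3),&m=2,\\ \big((m-1)(m+5),\ (\mu^2+1)/2\big),&m\ge3.\end{cases}$$

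We also need coordinates for $H$. Write
$$H=D\,[\,a,\ av^T+P\,],\qquad a^TP=0,$$
where $D$ is diagonal and unitary, $a\in(0,\infty)^n$, $v\in\mathbb C^\mu$ and $P\in\mathbb C^{n\times\mu}$. Regard $A(\xi)=|\mathrm{Im}\,P\xi|^2$ as a quadratic form on $\mathbb C^\mu=\mathbb R^{2\mu}$, and put
$$J_\eta=\det(I+\eta^{-2}A)^{1/2},\qquad \chi=\max_{\xi\neq0}\frac{\|P\|\,|P\xi|}{|\mathrm{Im}\,P\xi|}.$$
Since $|P\xi|^2=A(\xi)+A(j\xi)$, both $\|P\|$ and $\chi$ are functions of $A$. Informally, $J_\eta$ counts the phase patterns, up to a common phase, that the linearized channel resolves at precision $\eta$. The ratio $\chi$ compares the second-order term of the phase map with the first-order term.

The constants in $\lesssim$ and $\asymp$, and those denoted by $C$, do not depend on $\rho$, $b$, $\eta$, $H$ or $F_X$. We use the Carbery–Wright inequality [11] in the following form. Under a fixed log-concave density, every nonzero real polynomial $\varphi$ of degree at most $s$ satisfies
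$$\mathbb P\{|\varphi|\le\varepsilon\|\varphi\|\}\lesssim\varepsilon^{1/s},\tag{3}$$
where $\|\cdot\|$ is any fixed norm on such polynomials. In particular, $\mathbb E\log|\varphi|\ge\log\|\varphi\|-C$.

## III. Outage Exponent of the Phase-Quantized MIMO Channel

We first bound the mutual information by volumes. We then find the probability that $J_\eta$ is small while $\chi$ is bounded. Finally, we show that channels with large $\chi$ are too rare to change the exponent.

### A. Mutual information and the Jacobian of the phases

Define a real-linear map $L(x):\mathbb C^m\to\mathbb R^n$ and an associated volume by
$$(L(x)\xi)_i=\frac{\mathrm{Im}(\overline{h_ix}\;h_i\xi)}{|h_i|},\qquad \mathcal V(H,\varepsilon)=\max_{|x|=1}\det\big(I+\varepsilon^{-2}L(x)^TL(x)\big)^{1/2}.$$

**Lemma 1.** *If $X\sim\mathcal{CN}(0,I/m)$ and $H$ has no zero row, then*
$$I_H\ge\log\mathcal V\big(H,\ \delta+2^{-b}\|H\|_F\big)-C.$$

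*Proof.* See Supplement A.

For a constant $C_0$, let $\mathcal E(\eta,u)$ be the set of matrices $H$ with
$$1\le a_i\le2\ \text{ for all }i,\qquad |v|\le1,\qquad\|P\|\le1,\qquad\chi\le C_0,\qquad J_\eta\le C_0\eta^{-u}.$$

**Lemma 2.** *Let $0<s\le1$, $\eta=\delta/s+2^{-b}\le1$ and $H\in\mathcal E(\eta,u)$. For every $F_X$, a Haar unitary $V$ satisfies*
$$I_{sHV}\le(1+u)\log(1/\eta)+O(\log\log\rho)$$
*with probability at least $\frac12$.*

*Proof.* See Supplement B.

### B. Probability of a degenerate channel

For $0\le u\le2\mu$ and $\gamma\ge0$, consider the constraints
$$\begin{gathered}1\ge f_1\ge\dots\ge f_\mu\ge0,\qquad g_1\ge\dots\ge g_\mu\ge0,\qquad g_p\le f_p,\\ f_1+g_1\le1+\gamma,\qquad 2\textstyle\sum_l f_l-\sum_p g_p\le u,\end{gathered}\tag{4}$$
and the convex cost
$$\Gamma=\sum_l2(k+\mu+1-2l)(1-f_l)+\sum_p(k-2\mu-1+2p)g_p+2\sum_{l,p}(g_p-f_l)^+.$$
Let $c_1(u)=2\mu k-(k+2\mu-1)u$.

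**Lemma 3.** *Under (4), $\Gamma\ge\max\{c(u)-\kappa\gamma,\ c_1(u)\}$. For $\gamma=0$, the minimum of $\Gamma$ is $c(u)$. Moreover, $c_1=c$ on $[0,\frac12]$.*

*Proof.* See Supplement C.

**Proposition 1.** *Fix $u\in[0,2\mu]$ and a constant $C_1$, and let $\eta\to0$.*

*(i) For a sufficiently large $C_0$, $\mathbb P\{H\in\mathcal E(\eta,u)\}\gtrsim\eta^{c(u)}$.*

*(ii) Uniformly in $K\in[1,\infty]$,*
$$\mathbb P\{\|P\|\le2,\ \chi\le K,\ J_\eta\le C_1\eta^{-u}\}\le\min(K,1/\eta)^{\kappa}\,\eta^{c(u)-o(1)}.$$
*This probability is also at most $\eta^{c_1(u)-o(1)}$.*

*Proof.* See Supplement D.

### C. Curvature of the phase map and the optimal tradeoff

Since $L(x)x=0$, the map $L(x)$ has rank at most $2m-1$. Let $\Delta(x)$ be the product of its $2m-1$ largest singular values, and let $x^\circ=(1,0,\dots,0)^T$. For a small constant $c_*>0$, call $H$ *typical* if
$$1\le\|H\|_F\le2,\qquad a_i\ge c_*|h_i|\ \text{ for all }i,\qquad\Delta(x^\circ)\ge c_*\max_{|x|=1}\Delta(x).$$

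**Lemma 4.** *Suppose $n\ge n_0$. There is a random variable $\tau>0$, independent of $A$, such that $\chi\lesssim1/\tau$ for almost every typical $H$, and $\mathbb P\{\tau\le\varepsilon\}\le\varepsilon^{\kappa-o(1)}$ as $\varepsilon\to0$.*

*Proof.* See Supplement E.

This tail bound cancels the factor $K^\kappa$ in Proposition 1.

**Proposition 2.** *We always have $\mathcal V(H,\eta\|H\|_F)\gtrsim1/\eta$. If $n\ge n_0$, then, uniformly in $u\in[0,2\mu]$ as $\eta\to0$,*
$$\mathbb P\{\mathcal V(H,\eta\|H\|_F)\le\eta^{-1-u}\}\le\eta^{c(u)-o(1)}.$$
*For every $n\ge2m-1$, the same bound holds with $c_1$ in place of $c$.*

*Proof.* See Supplement F.

**Theorem 1.** *Let $m=2$ and $n\ge3$, or let $m\ge3$ and $n\ge(m-1)(m+5)$. Then*
$$\mathrm{DVO}(r)=\begin{cases}d(r),&0<r<\beta/2,\\ \beta\,d(r/\beta),&r>\beta/2,\end{cases}\tag{5}$$
*and the input $\mathcal{CN}(0,I/m)$ attains this exponent. If $\beta=1$, then $\mathrm{DVO}(r)=d(r)$ for all $r>0$.*

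*For all $m\ge2$ and $n\ge2m-1$, the right side of (5) bounds the upper limit in the definition of $\mathrm{DVO}(r)$ from above, and (5) holds for $r\le3\beta/4$, $r\ne\beta/2$.*

*Proof.* We begin with the converse. Since $HV$ has the law of $H$, Lemma 2 gives $P_{\rm out}\ge\frac12\mathbb P\{H\in s\mathcal E(\eta,u)\}$ whenever the rate exceeds the bound in that lemma. The set $\mathcal E(\eta,u)$ is bounded, so Proposition 1(i) and scaling give
$$P_{\rm out}\gtrsim s^{2mn}\eta^{c(u)}.$$

- For $r>\beta/2$, take $s=1$ and any $u\in[0,2\mu]$ with $(1+u)\beta/2<r$. The resulting exponent is $\beta c(u)/2$, and its infimum over such $u$ is $\beta d(r/\beta)$.
- For $r<\beta/2$, take $u=0$ and $s=\rho^{r'-1/2}$ with $0<r'<r$. Then $\eta\asymp\rho^{-r'}$, and the exponent is $mn(1-2r')+2\mu kr'=d(r')$. Let $r'\uparrow r$.

For achievability, define $w$ by
$$\eta=\delta/\|H\|_F+2^{-b}=\rho^{-w/2}.$$
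The variable $w$ is independent of $H/\|H\|_F$. Outside an event of superpolynomially small probability, $w\le\beta+o(1)$. For fixed $w_0<\beta$,
$$\mathbb P\{w\le w_0\}\lesssim\rho^{-mn(1-w_0)}.$$
By Lemma 1, outage implies $\mathcal V(H,\eta\|H\|_F)\lesssim\rho^r$. By Proposition 2, this requires $w\le2r+o(1)$. For $w$ bounded away from zero, it has conditional probability at most $\rho^{-wd(r/w)+o(1)}$.

Split the range of $w$ into finitely many short intervals, and treat $w\le\varepsilon$ as certain outage. Convexity of $d$ and $d(0)=mn$ give, for $0<w\le\beta$,
$$mn(1-w)+w\,d(r/w)\ge d(r),\qquad mn(\beta-w)+w\,d(r/w)\ge\beta\,d(r/\beta).$$
If $r<\beta/2$, then $w$ stays away from $\beta$ and the first inequality applies. If $r>\beta/2$, use the second. Letting $\varepsilon$ and the interval lengths tend to zero proves (5). The case $\beta=1$, $r=\frac12$ follows by monotonicity in $r$.

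If $n<n_0$, repeat the argument with $c_1$. This replaces $d$ by the convex function that equals $d$ on $[0,\frac34]$ and then continues linearly until it reaches zero. ∎

## IV. Threshold Effect and Comparison with the Unquantized Channel

In this section $n\ge n_0$. The corners of $d$ are $(0,mn)$, all the points (1), and the points (2) with $\nu\ge\mu/2$ (Supplement C). The unquantized tradeoff $d_{\rm ZT}$ interpolates $(m-r)(n-r)$ between integers [2]. Hence
$$d(r)=d_{\rm ZT}(2r)\ \text{ for } r\le\tfrac12,\qquad d(r)=d_{\rm ZT}(r+\tfrac12)\ \text{ for } r\ge\lfloor m/2\rfloor+\tfrac12.$$
In between, $d$ falls below the shifted curve. For $m=2$ and $n=3$ the values are:

| $r$ | $0$ | $1/2$ | $3/4$ | $3/2$ |
|---|---|---|---|---|
| $d_{\rm ZT}(r)$ | 6 | 4 | 3 | 1 |
| $d_{\rm ZT}(r+\frac12)$ | 4 | 2 | 3/2 | 0 |
| $d(r)$ | 6 | 2 | 5/4 | 0 |

For $m=2$, the corner at $r=\frac34$ has a simple interpretation. With probability of order $\rho^{-(3n-4)/4}$, the $n$ ratios $h_{i2}/h_{i1}$ lie in a rectangle with sides $\rho^{-1/4}$ and $\rho^{-1/2}$. The common phase then carries $\frac12\log\rho$ bits, the long side carries $\frac14\log\rho$ bits, and the short side carries none. The rectangle is just short enough for the curvature of the phase map to stay below the noise.

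If $\beta<1$, the exponent drops by $mn(1-\beta)$ at $r=\beta/2$, which corresponds to a rate of about $b$ bits. Below that rate, outage requires a deep fade at every antenna. Above it, nearly parallel rows suffice. The threshold observed in [3] concerns fixed constellations and fixed $b$. The one found here persists after optimization over all inputs.

Finally, PSK on each antenna does not attain the tradeoff when $\beta=1$. Describing its $m$ phases to precision $\delta$ shows that $I_H\le\frac m2\log\rho+O(1)$ for each fixed $H$. Its exponent is therefore zero for $r>m/2$, whereas $d(r)>0$ for all $r<m-\frac12$.

## V. Conclusion

For two transmit antennas with $n\ge3$, and for larger $m$ with $n\ge(m-1)(m+5)$, we obtained the optimal outage exponent of the phase-quantized Rayleigh channel when $2^b$ grows at least as a power of the SNR. The only positive multiplexing gain not covered is the point of discontinuity that occurs when $\beta<1$. For $2m-1\le n<n_0$ and $r>3\beta/4$ we have proved only the converse. Arrays with $n<2m-1$ are left open.

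## Supplement

### A. Proof of Lemma 1

Put $\varepsilon=\delta+2^{-b}\|H\|_F$. By the Cauchy–Binet formula, the determinant in $\mathcal V$ equals $\sum\varepsilon^{-2|S|}\varphi_{S,T}(x)^2$. Here $\varphi_{S,T}$ is the minor of $L(x)$ on a set $S$ of antennas and a set $T$ of real input coordinates. It therefore suffices to prove
$$I_H\ge\log\|\varphi\|-|S|\log\varepsilon-C$$
for every nonzero polynomial $\varphi=\varphi_{S,T}$.

Let $\Theta_i=\arg(h_iX)$. Suppose $x$ and $\tilde x$ differ only on $T$ and give the same phases on $S$. Then the rows $S$ of $L(x)$ annihilate $\tilde x-x$, so $\tilde x=x$ unless $\varphi(x)=0$. Thus, given the other coordinates, $X_T\mapsto\Theta_S$ is injective off a null set.

The differential of $\arg(h_ix)$ is $|h_i|/|h_ix|^2$ times row $i$ of $L(x)$. A change of variables and (3) give
$$h(\Theta_S)\ge h(\Theta_S\mid X_{T^c})\ge\log\|\varphi\|-\sum_{i\in S}\log|h_i|-C.$$

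Since $|\arg(1+\zeta)|\le\pi|\zeta|$, the mean distance from $\Theta_i$ to the center of sector $Y_i$ is at most
$$\pi2^{-b}+\pi\delta\,\mathbb E|N_i|\;\mathbb E|h_iX|^{-1}\lesssim\varepsilon/|h_i|.$$
Hence $h(\Theta_i\mid Y_i)\le\log(\varepsilon/|h_i|)+C$. The claim follows from $I_H\ge h(\Theta_S)-\sum_{i\in S}h(\Theta_i\mid Y_i)$. ∎

### B. Proof of Lemma 2

Put $\ell=\log\rho$, $x=VX=(x_1,x')$ and $\omega=x_1+v^Tx'$. Call the input *good* if $|x|\le\ell$, $|\omega|\ge|x|/\ell$, and $|h_ix|\ge|x|/\ell$ for all $i$.

Averaged over $V$, the probability $p_0$ of a bad input is $O(\ell^{-2})$. By Markov's inequality, $p_0=O(\ell^{-2})$ for at least half of all $V$. Fix such a $V$. The indicator of goodness and the bad inputs together contribute at most $1+p_0n\log(1+C\rho/p_0)=O(1)$ to the mutual information. We may thus condition on goodness. We give $x=0$ a label of its own and label the other inputs as follows.

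Let $y=x'/\omega$. Then
$$Hx=\omega D(a+Py),\qquad|y|\le\ell,\qquad|(a+Py)_i|\ge1/(2\ell).$$
Cover the ball $|y|\le\ell$ by $O(\ell^{2\mu}J_\eta)$ translates of the ellipsoid $\{|\xi|^2+A(\xi)/\eta^2\le1\}$. If the points $y,\tilde y$ of two good inputs lie in one translate and $\xi=y-\tilde y$, then
$$\big|\mathrm{Im}\big[(a+Py)_i\overline{(a+P\tilde y)_i}\big]\big|\le2|\mathrm{Im}\,P\xi|+\ell\|P\||P\xi|\lesssim\ell\eta,$$
because $\chi\le C_0$. So the phases of $(a+Py)_i$ and $(a+P\tilde y)_i$ agree modulo $\pi$ to within $O(\ell^3\eta)$. After also quantizing $\arg\omega$ and subdividing, we obtain a label with $\ell^{O(1)}\eta^{-1-u}$ values that determines every $\Theta_i=\arg(h_ix)$ to within $\eta$.

The output $Y_i$ is a function of $e^{j\Theta_i}+\lambda_iN_i$, where $\lambda_i=\delta/(s|h_ix|)\gtrsim\delta/(s\ell)$. Add to the label, for each $i$, which of the following $O(\ell)$ cases occurs.

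- If $\lambda_i>1$, the received SNR is below one. The conditional information in $Y_i$ is at most one bit.
- If $\lambda_i\le2^{-b}$, then $\eta\lesssim\ell2^{-b}$. The mean cyclic distance of $Y_i$ from a known index is $O(\ell)$, so its conditional entropy is $O(\log\ell)$.
- Otherwise, record the dyadic interval $(\lambda,2\lambda]$ that contains $\lambda_i$. Then $\eta\lesssim\ell\lambda$. The Gaussian maximum-entropy bound limits the conditional information to $\log(4+\eta^2/\lambda^2)=O(\log\ell)$.

The outputs are independent given $X$. The mutual information is therefore at most the entropy of the label plus $O(\log\ell)$. ∎

### C. Proof of Lemma 3

Fix $z\ge-\mu$, so that $k+z>0$. For $\theta\in[0,1]$, let $\nu(\theta)=\#\{l:f_l>\theta\}$ and $q(\theta)=\#\{p:g_p>\theta\}$. Then $q\le\nu$, and summing over level sets gives
$$\Gamma+(k+z)\Big(2\sum f_l-\sum g_p\Big)=2\mu k-\int_0^1G(\nu(\theta),q(\theta))\,d\theta,$$
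where
$$G(\nu,q)=\nu(2\mu-z-\nu)-(\nu-q)(z+\nu-q).$$

The choice $f_p=g_p=\frac12\mathbf 1_{\{p\le q\}}$ gives the point (1) as the value of $\big(\frac{1+u}2,\frac\Gamma2\big)$. The choice $f_l=\mathbf 1_{\{l\le\nu\}}$, $g=0$ gives the point (2). Both are feasible with $\gamma=0$, so convexity yields $\min\Gamma\le c(u)$. These choices also show that
$$\min_u\,[c(u)+(k+z)u]=2\mu k-M,$$
where
$$M=\max\Big\{\alpha,\ \tfrac12\max_qG(q,q)\Big\},\qquad\alpha=\max_\nu G(\nu,0).$$

Let $B=\max_{q\le\nu}G(\nu,q)$. For $-\mu\le z\le0$,
$$B\le\mu(\mu-z)+z^2/4,\qquad\alpha\ge\tfrac12\big((\mu-z)^2-1\big).\tag{6}$$
We claim that $M\le B\le2M$. The first inequality is clear. For $z\ge-1$, the second holds because $(\nu-q)(z+\nu-q)\ge0$. For $z\le-1$, (6) gives $2\alpha-B\ge\mu|z|+3z^2/4-1\ge0$.

At $z=-\mu$ we get $M=\alpha=G(\mu,0)$, so the supporting line of slope $-(k-\mu)$ touches $c$ at $u=2\mu$. Every $u\in[0,2\mu]$ therefore has a supporting line of slope $-(k+z)$ with $z\ge-\mu$.

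Using $g_1\le1-f_1+\gamma$ and $0\le B-M\le M$, we obtain
$$\int_0^1G\,d\theta\le g_1B+(f_1-g_1)M\le M+\gamma(B-M).$$
Thus $\Gamma\ge2\mu k-M-(k+z)u-\gamma(B-M)$. For a supporting $z$, this reads $\Gamma\ge c(u)-\gamma(B-M)$. It remains to bound $B-M$.

- If $z\ge0$, then $B-M\le B/2\le\mu^2/2$.
- If $z\le0$, then (6) gives $B-M\le B-\alpha\le(\mu^2+1)/2$.
- If $z=2\mu-1$, then $B=M=0$ and the line touches $c$ at $u=0$ and $u=\frac12$. This proves both claims about $c_1$.
- If $\mu=1$, the remaining segment $\frac12\le u\le2$ has $z=-\frac13$, $B=\frac43$ and $M=\frac23$.

This proves the lemma. ∎

To verify the corners listed in Section IV, note that the successive slopes between them are:

- $-2(m+n-1)$;
- $-(k+2\mu-1),\dots,-(k+1)$, in steps of two;
- $-k$ if $\mu$ is even, and $-k+1/(\mu+2)$ if $\mu$ is odd;
- $-(k+\mu-2\nu-1)$ for $\mu/2\le\nu<\mu$.

These slopes increase strictly. The points (2) with $\nu<\mu/2$ are redundant, since $G(\nu,0)\le\frac12G(2\nu,2\nu)$ for $z\ge0$ and $G(\nu,0)\le G(\lceil\mu/2\rceil,0)$ for $z\le0$.

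### D. Proof of Proposition 1

Identify $a^\perp$ with $\mathbb R^k$. Then $P$ is a standard complex Gaussian $k\times\mu$ matrix, independent of $(a,v)$. Write $P=U\Sigma V^*$, where $U$ is a Haar $k\times\mu$ isometry independent of the singular values $\sigma_1\ge\dots\ge\sigma_\mu$. These have density proportional to [2]
$$\prod_l\sigma_l^{2(k-\mu)+1}e^{-\sigma_l^2}\prod_{l<l'}(\sigma_l^2-\sigma_{l'}^2)^2.$$

By Takagi's factorization, there is a unitary $W$ with
$$(UW)^T(UW)=\mathrm{diag}(1-2t_p^2),\qquad0<t_1\le\dots\le t_\mu\le1/\sqrt2.$$
By right invariance of $U$, we may take $W$ to be Haar and independent of $(\sigma,t)$. The matrix $U^TU$ is a $\mu\times\mu$ corner of a matrix from the circular orthogonal ensemble of size $k\ge2\mu$. By [12], [13], the variables $T_p=4t_p^2(1-t_p^2)$ therefore have density proportional to
$$\prod_pT_p^{(k-2\mu-1)/2}\prod_{p<p'}|T_p-T_{p'}|.$$

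Consequently, a box in which every $\sigma_l$ and $t_p$ varies by a factor of two has probability
$$\lesssim\prod_l\sigma_l^{2(k+\mu+1-2l)}\prod_pt_p^{k-2\mu-1+2p}.\tag{7}$$
The reverse bound holds if, throughout the box, $\sigma_1,t_\mu\le\frac12$ and consecutive terms of each sequence differ by a factor of at least two.

For $\xi=V\Sigma^{-1}W\omega$, we have $|P\xi|=|\omega|$ and
$$A(\xi)=\sum_p\big[t_p^2(\mathrm{Re}\,\omega_p)^2+(1-t_p^2)(\mathrm{Im}\,\omega_p)^2\big].$$
Hence $\chi=\sigma_1/t_1$ and $(\det A)^{1/2}\asymp\prod\sigma_l^2\prod t_p$. Moreover,
$$A\gtrsim\eta^2I\iff|W_{lp}|\lesssim\sigma_lt_p/\eta\ \text{ for all }l,p.\tag{8}$$
The forward implication follows by taking $\omega$ to be a coordinate vector, and the reverse by the triangle inequality.

*(i)* Take a minimizer $(f,g)$ in Lemma 3 with $\gamma=0$, and require
$$\sigma_l\in4^{-l}\eta^{1-f_l}[1,2],\qquad t_p\in4^{p-\mu-1}\eta^{g_p}[1,2],\qquad|W_{lp}|\le\eta^{g_p-f_l}.$$
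The last condition is automatic for $l\le p$. The map from $W$ to its entries below the diagonal is a submersion at the identity. So the conditions on $W$ have probability $\gtrsim\eta^{2\sum(g_p-f_l)^+}$, and all the conditions together have probability $\gtrsim\eta^\Gamma=\eta^{c(u)}$.

On this event $\|P\|\le1$ and $\chi\lesssim1$. By (8), $J_\eta\asymp\eta^{\sum g_p-2\sum f_l}\le\eta^{-u}$. The conditions on $a$ and $v$ cost only a constant factor.

*(ii)* We first smooth $P$, as in [14]. Let $P'=P+\eta P''$, where $P''$ is an independent copy of $P$. Given $P$, each real column of $[\mathrm{Im}\,P',\mathrm{Re}\,P']$ lies within $\varepsilon\eta$ of the span of the others with probability $O(\varepsilon)$. So, with conditional probability at least $\frac12$, both $\|P''\|\lesssim1$ and $|\mathrm{Im}\,P'\xi|\gtrsim\eta|\xi|$ for all $\xi$. If $P$ lies in the event under consideration, then
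$$|\mathrm{Im}\,P'\xi|\asymp|\mathrm{Im}\,P\xi|+\eta|\xi|,\qquad\|P'\||P'\xi|\lesssim K|\mathrm{Im}\,P'\xi|.$$
Since $P'/\sqrt{1+\eta^2}$ has the law of $P$, we may add the condition $A\gtrsim\eta^2I$ to the event at the cost of constants.

Now (8) applies. The block of $W$ with rows $p,\dots,\mu$ and columns $1,\dots,p$ has norm one, by a dimension count. It thus has an entry of modulus at least $1/\mu$, which gives $\sigma_pt_p\gtrsim\eta$.

Write $\sigma_l=\eta^{1-f_l}$, $t_p=\eta^{g_p}$ and $\eta^{-\gamma}=\min(K,1/\eta)$. Then (4) holds up to errors $O(1/\log(1/\eta))$. By Hoffman's error bound for linear inequalities [15], $(f,g)$ is within a distance of the same order from a feasible point. Such errors change $\eta^\Gamma$ only by a constant factor.

To bound the probability of (8), write a standard Gaussian $\mu\times\mu$ matrix as $WR$, with $R$ upper triangular and independent of $W$. The bounds in (8) increase with $p$. When $\|R\|\le1$, they therefore pass to the entries of $WR$ up to a constant. Hence (8) has probability $\lesssim\eta^{2\sum(g_p-f_l)^+}$.

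By (7), each dyadic box contributes $\lesssim\eta^\Gamma$. There are $\eta^{-o(1)}$ boxes, and Lemma 3 completes the proof. ∎

### E. Proof of Lemma 4

Let $H$ be typical. Then $|a|\asymp1$ and $|v|\lesssim1$. Let $\tilde L$ be $L$ with the weights $1/a_i$ in place of $1/|h_i|$. This changes singular values only by bounded factors. We have
$$\tilde L(x^\circ)(\xi_0,\xi)=a\,\mathrm{Im}(\xi_0+v^T\xi)+\mathrm{Im}\,P\xi.\tag{9}$$
The range $\mathcal U$ of this map is spanned by $a$ and the columns of $\mathrm{Re}\,P$ and $\mathrm{Im}\,P$. Almost surely it has dimension $2m-1$.

**The case $m\ge3$.** We first show that, for all $\tilde x,\tilde\xi\in\mathbb C^m$,
$$\mathrm{dist}\big(\tilde L(\tilde x)\tilde\xi,\ \mathcal U\big)\lesssim|\tilde x|\,|\tilde L(x^\circ)\tilde\xi|.\tag{10}$$
Take $|\tilde x|=1$ and work in singular bases of $\tilde L(x^\circ)$. Denote its nonzero singular values by $s_p$ and the corresponding right singular vectors by $\xi^{(p)}$. Let $e\perp\mathcal U$ be a unit vector.

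Consider the leading minor of order $2m-1$ of $\tilde L(x^\circ+\theta\tilde x)$, with the $p$th left singular vector replaced by $e$. It is a polynomial in $\theta$, and by typicality it is $O(\prod_ls_l)$ on $[-1,1]$. Its coefficients obey the same bound. The linear coefficient is $e^T\tilde L(\tilde x)\xi^{(p)}\prod_{l\ne p}s_l$, so
$$|e^T\tilde L(\tilde x)\xi^{(p)}|\lesssim s_p.$$
On the kernel of $\tilde L(x^\circ)$, we have $\tilde L(\tilde x)x^\circ=-\tilde L(x^\circ)\tilde x\in\mathcal U$. This proves (10).

Choose a unit vector $y$, as a function of $A$, such that $w=Py$ has $|w|=\|P\|$. Let $\mathcal W=\mathrm{span}(a,\mathrm{Re}\,w,\mathrm{Im}\,w)$. Write $w\odot w'=\frac12(ww'^T+w'w^T)$, and let $\mathcal W\odot\mathcal U$ be the real span of such products with factors in $\mathcal W$ and $\mathcal U$. Define
$$\tau=\min\{|\mathrm{diag}\,M|:\ M\in\mathcal W\odot\mathcal U,\ \|M\|_F=1\}.$$

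Apply (10) with $\tilde\xi=(-v^T\xi,\xi)$ and $\tilde x=\zeta(-v^Ty,y)$ for $\zeta\in\{1,j\}$, and multiply coordinate $i$ by $a_i\le2$. We obtain vectors $e_\zeta\in\mathcal U$ such that
$$M_\zeta=\mathrm{Im}(\overline{\zeta w}\odot P\xi)-a\odot e_\zeta\in\mathcal W\odot\mathcal U,\qquad|\mathrm{diag}\,M_\zeta|\lesssim|\mathrm{Im}\,P\xi|.$$
Compression to $a^\perp$ removes the term $a\odot e_\zeta$ and preserves the other term. Therefore
$$\|M_1\|_F^2+\|M_j\|_F^2\ge\|\bar w\odot P\xi\|_F^2\ge\tfrac12\|P\|^2|P\xi|^2,$$
which gives $\tau\chi\lesssim1$.

Given $(a,A)$, the law of $P$ is invariant under orthogonal maps that fix $a$. So $\mathcal W\subset\mathcal U$ is a uniformly random flag containing $a$, and $\tau$ is independent of $A$. In law, $\mathcal W$ and $\mathcal U$ are spanned by the first three columns and by all columns of an $n\times(2m-1)$ matrix $F$. The first column of $F$ is $a$, and its other entries are independent real Gaussians.

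Then $\mathcal W\odot\mathcal U$ consists of the matrices $FSF^T$, where $S$ is symmetric and supported on the first three rows and columns. These $S$ form a space of dimension $6\mu$. Let $\mathcal T(S)=\mathrm{diag}(FSF^T)$, so that
$$\tau\ge\sigma_{\min}(\mathcal T)/\|F\|^2.$$

The rows of $\mathcal T$ are independent, and the rows of $F$ have a log-concave density. By (3), each row of $\mathcal T$ lies within $\varepsilon$ of a given linear hyperplane with probability $\lesssim\varepsilon^{1/2}$. If $\sigma_{\min}(\mathcal T)\le\varepsilon$, choose $6\mu-1$ rows of maximal volume. By Cauchy–Binet, every other row lies within $C\varepsilon$ of their span. A union bound over the choice of rows gives
$$\mathbb P\{\sigma_{\min}(\mathcal T)\le\varepsilon\}\lesssim\varepsilon^{(n-6\mu+1)/2}\le\varepsilon^\kappa,$$
because $n\ge\mu^2+6\mu$. The Gaussian tail of $\|F\|$ finishes this case.

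**The case $m=2$.** By (9), $\Delta(x^\circ)\asymp\sigma_1^2t_1$. Since $|h_i|\le2$, we may drop the weights in $L$ when bounding $\max\Delta$ from below. In the coordinates $(\xi,\bar\xi)$, row $i$ is then a constant multiple of
$$\big(\overline{h_ix}\,h_i,\ -(h_ix)\bar h_i\big).$$

The coefficients of each $3\times3$ minor, as a polynomial in $(x,\bar x)$, are $O(\max\Delta)$. We may therefore replace $\bar x$ by the conjugate of a separate unit vector $x'$. Choose $h_3x'=0$ and $|h_3x|=|h_3|$. The first three rows then have a block-triangular minor, which gives
$$\max\Delta\gtrsim|h_1x'|\,|h_2x'|\,|\det(h_1,h_2)|\,|h_3|^2=\prod_{i<l\le3}|a_iP_l-a_lP_i|.$$

Choose a unimodular $y$, as a function of $A$, that maximizes $|\mathrm{Re}(Py)|$. The maximum is at least $\sigma_1/\sqrt2$. Put
$$e=\frac{\mathrm{Re}(Py)}{|\mathrm{Re}(Py)|},\qquad\tau=\prod_{i<l\le3}|a_ie_l-a_le_i|.$$
Typicality gives $\sigma_1^2t_1\gtrsim\sigma_1^3\tau$, that is, $\chi\lesssim1/\tau$.

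Given $(a,A)$, the vector $e$ is uniform on the unit sphere of $a^\perp$, so $\tau$ is independent of $A$. Realize $e$ as the normalized projection of a real Gaussian vector $g$. In polar coordinates $(a_i,g_i)=R_i(\cos\phi_i,\sin\phi_i)$,
$$\tau\ge|g|^{-3}\prod_{i\le3}R_i^2\prod_{i<l\le3}|\sin(\phi_i-\phi_l)|.$$
The product after $|g|^{-3}$ has finite negative moments of every order $s<\frac23$. Indeed, the radial integrals converge for $s<\frac32$. A coincidence of two angles modulo $\pi$ requires $s<1$, and a coincidence of all three requires $3s<2$. Markov's inequality and the Gaussian tail of $|g|$ finish the proof. ∎

### F. Proof of Proposition 2

Let $h_i$ be the longest row and take $x=h_i^*/|h_i|$. The $i$th entry of $L(x)(jx)$ is $|h_i|$, which proves the first claim.

The event in the second claim is invariant under scaling of $H$ and under $H\mapsto HV$ for unitary $V$. The functions $|h_ix|^2$ and $\Delta(x)^2$ are homogeneous polynomials in the real coordinates of $x$. By (3), if $c_*$ is small, then for every $H$ at least half of the unit vectors $x$ satisfy $|h_ix|\ge c_*|h_i|$ for all $i$ and $\Delta(x)\ge c_*\max\Delta$. Restricting the event to typical $H$ therefore changes its probability by at most a constant factor.

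For typical $H$, we have $\|P\|\le2$, and (9) gives $\mathcal V(H,\eta\|H\|_F)\gtrsim J_\eta/\eta$. The event thus implies $J_\eta\lesssim\eta^{-u}$. Proposition 1(ii) with $K=\infty$ gives the bound with $c_1$.

If $n\ge n_0$, split according to whether $\tau\ge1$, $\tau$ lies in one of $O(\log(1/\eta))$ dyadic intervals in $[\eta,1]$, or $\tau<\eta$. By Lemma 4, independence and Proposition 1(ii), the class $\tau\asymp1/K$ contributes at most
$$K^{-\kappa}K^{\kappa}\eta^{c(u)-o(1)}.$$
The first and last classes obey the same bound with $K\asymp1$ and $K=1/\eta$. Summing proves the estimate for fixed $u$. Uniformity follows because the event is monotone in $u$ and the functions $c$ and $c_1$ are continuous. ∎
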